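\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\cD}{\mathcal D}

\title{Optimal Quantum Recovery of Linear Juntas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
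A linear $k$-junta, or multi-index model, is a Boolean function on Gaussian space $\R^n$ that depends only on an unknown $k$-dimensional projection of its input. We study the quantum cost of finding a $k$-dimensional subspace that explains the function up to error $\eps$. For $\eps\le1/13$ and $n\ge k\max\{40,\log^2(2n/\eps)\}$, we prove the following.
\begin{itemize}
\item \textbf{Quantum examples:} $\Theta(k\sqrt n/\eps)$ examples are necessary and sufficient.
\item \textbf{Reversible sampler:} with a unitary that prepares examples, and its inverse, the complexity is $\Theta(kn^{1/4}/\sqrt\eps)$.
\item \textbf{Membership queries:} for $k\ge2$, the complexity is $k/\sqrt\eps$ up to factors polylogarithmic in $n$, $1/\eps$, and the surface area.
\end{itemize}
The first two bounds hold for \emph{every measurable} dependence on the hidden projection. In that generality no finite number of classical queries suffices, and even simple linear juntas need $\Omega(kn)$ of them. The optimal algorithm for examples applies a Fourier transform to each example separately and then does linear algebra.

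The upper bounds reduce recovery to learning the span of noisy vectors, using the heavy Fourier tails that every Boolean function must have. All three lower bounds follow from one inequality between recovery and the total influence of the algorithm's state.
\end{abstract}

\section{Introduction}

Many high-dimensional functions depend on their input through a few features. When the features are coordinates, the function is a junta. Bao, Gao, and Yao~\cite{BGY26} recently settled the quantum complexity of junta testing in several access models. They also find the relevant coordinates, by growing a union of Fourier samples and speeding up this process with an isoperimetric inequality.

In statistics and machine learning, the features are rarely aligned with the axes. A function $f:\R^n\to\{\pm1\}$ is a \emph{linear $k$-junta}, or \emph{multi-index model}, if $f(x)=h(P_{W^*}x)$ for a subspace $W^*$ of dimension at most $k$. The function $h$ is the \emph{link}. Examples include intersections of $k$ halfspaces and neural classifiers with $k$ units in the first layer. The basic task is to recover the subspace under Gaussian inputs, since what remains is a problem in $k$ dimensions.

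Classical recovery faces three obstacles. First, a label carries one bit, so $\Omega(kn)$ labels are needed. Second, statistical-query and low-degree algorithms need a number of examples whose exponent in $n$ grows with the complexity of the link, already for $k=1$~\cite{DPLB24}. Third, for arbitrary links the task is impossible. De, Mossel, and Neeman~\cite{DMN19} showed that no finite number of queries tests linear $1$-juntas on $\R^2$, and a recovery algorithm would give such a tester.

Quantum access is known to help for particular links, namely periodic neurons~\cite{LGM25} and single halfspaces~\cite{KNW26}. This leaves a general question.
\begin{center}
\emph{How much quantum access is needed to find the hidden subspace,\\ and does the answer depend on the link?}
\end{center}
For quantum examples and for reversible samplers, we give tight worst-case bounds that do not depend on the link and are sublinear in $n$. For membership queries, we give bounds that match up to logarithmic factors.

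\subsection{Main results}

An algorithm \emph{recovers} $f$ if, with probability at least $2/3$, it outputs a $k$-dimensional subspace $W$ such that $f$ is $\eps$-close to a function of $P_Wx$. It knows $n$, $k$, and $\eps$, but not the link. A \emph{quantum example} is the state $\int\sqrt{\gamma(x)}\,\ket{x,f(x)}\,dx$, where $\gamma$ is the standard Gaussian density. In this subsection, assume that $\eps\le1/13$ and $n\ge k\max\{40,\log^2(2n/\eps)\}$. The formal upper bounds hold for all $k<n$.

\begin{theorem}[Quantum examples, informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Recovering an arbitrary linear $k$-junta takes $\Theta(k\sqrt n/\eps)$ quantum examples.
\end{theorem}

The algorithm makes the same measurement on every coordinate of every example. The lower bound allows joint measurements on all examples.

\begin{theorem}[Reversible sampler, informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
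Given a unitary that prepares a quantum example, together with its inverse, recovering an arbitrary linear $k$-junta takes $\Theta(kn^{1/4}/\sqrt\eps)$ calls.
\end{theorem}

Krivcenko, Nguyen, and de Wolf~\cite{KNW26} obtained the dependence $n^{1/4}$ for a single homogeneous halfspace. Our upper bound covers every $k$ and every link. Our lower bound shows that $n^{1/4}$ is optimal in this model even for halfspaces.

\begin{theorem}[Membership queries, informal version of Theorems~\ref{thm:query-upper} and~\ref{thm:query-lower}]
A linear $k$-junta of Gaussian surface area at most $s\ge1$ can be recovered with $O(k\ell(\eps^{-1/2}+\ell))$ quantum queries, where $\ell=\log(2ns/\eps)$. For $k\ge2$, $\Omega(k/\sqrt\eps)$ queries are necessary even for functions of $3k$ halfspaces.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Access & Upper bound & Lower bound & Links in the upper bound\\
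\midrule
Classical examples & & $\Omega(kn/\eps)$ & \\
Classical queries & & $\Omega(kn)$ & \\
\midrule
Quantum examples & $O(k\sqrt n/\eps)$ & $\Omega(k\sqrt n/\eps)$ & all\\
Reversible sampler & $O(kn^{1/4}/\sqrt\eps)$ & $\Omega(kn^{1/4}/\sqrt\eps)$ & all\\
Quantum queries & $O(k\ell(\eps^{-1/2}+\ell))$ & $\Omega(k/\sqrt\eps)$ & surface area at most $s$\\
\bottomrule
\end{tabular}
\caption{The cost of recovery for $k\ge2$. Every lower bound holds for functions of $3k$ halfspaces. For arbitrary links, both classical complexities are infinite.}
\end{table}

Recovery also gives learning algorithms. For example, when $n\ge k^2$, intersections of $k$ halfspaces can be learned from $\widetilde O(k\sqrt n/\eps)$ Gaussian quantum examples (Corollary~\ref{cor:learn}).

The results have three limitations. The labels are noiseless. The registers are ideal continuous variables, and we do not analyze gate counts or rounding. With membership queries, we do not know whether the dependence on $s$ can be removed while keeping a polylogarithmic dependence on $n$.

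\subsection{Technical overview}

\subsubsection{From recovery to span learning}

An example of a linear junta is an exact Gaussian wave packet in the directions orthogonal to $W^*$. Its Fourier transform therefore yields a vector $\xi=w+g$, where $w\in W^*$ and $g$ is standard Gaussian noise. The noise has length about $\sqrt n$, so a typical sample says little.

The useful samples are the rare long ones. A Boolean function cannot vary without jumping, and jumps create high frequencies. If $f$ is $\eps$-far from every function of $P_Wx$, then $|P_{W^\perp}\xi|$ exceeds $R$ with probability $\Omega(\eps/R)$, up to a Gaussian error term (Lemma~\ref{lem:fourier-tail}). With $R=\Theta(\sqrt n)$, it suffices to find a subspace that comes within $R$ of all but an $O(\eps/\sqrt n)$ fraction of the samples. We call this problem \emph{span learning}. It plays the role that unions of sampled sets play in~\cite{BGY26}.

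\subsubsection{Span learning}

For an arbitrary link, the vectors $w$ need not have any finite moment, and different directions may occur at very different scales. We maintain an ellipsoid and enlarge it using $O(k)$ samples that fall outside it. The leverage scores of vectors in a $k$-dimensional space sum to at most $k$. By symmetry, each batch therefore halves the probability outside the ellipsoid with constant probability, whatever the scales are. The costs form a geometric series. Reaching probability $p$ takes $O(k/p)$ samples, or $O(k/\sqrt p)$ calls with amplitude amplification.

\subsubsection{Membership queries}

Queries let us create long samples instead of waiting for them. We find two points that differ only in $W^\perp$ and have different labels. We then run a binary search between them, keeping a common offset in superposition and measuring each answer. The remaining state is orthogonal to a very small translate of itself. Its Fourier sample is thus long in $W^\perp$, while the noise $g$ is unchanged. A volume argument bounds the number of rounds.

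\subsubsection{Lower bounds via influence}

We hide $\Theta(kn)$ random signs in the normals of halfspaces. The final state of an algorithm is a vector-valued function of these signs. By Holevo's bound, recovery forces this function to have total influence $\Omega(kn)$. It remains to bound the influence added by one access. This is $O(\eps\sqrt n)$ for an example, $O(\sqrt\eps\,n^{3/4})$ for a reversible call, and $O(\sqrt\eps\,n)$, amortized, for a query.

\subsection{Related work}

\paragraph{Linear juntas.}
Classical algorithms recover the subspace under moment or smoothness conditions on the link~\cite{VX11,DKKTZ24}. Some of them also tolerate adversarial labels, which ours do not. Testing is studied in~\cite{DMN19}, and Chen~\cite{Che26} gives a quantum advantage for the analogous testing problem over $\mathbb F_2$.

\paragraph{Quantum examples.}
Quantum examples were introduced in~\cite{BJ98} and applied to coordinate juntas in~\cite{AS07}. In distribution-free learning they save only a constant factor in sample complexity~\cite{AW18}. Jain et al.~\cite{JIS25} give an efficient Hermite transform, with applications to Gaussian testing and learning. The closest work is~\cite{KNW26}, which uses this transform to isolate a high-degree component of a halfspace and then applies tomography. We share with it the idea that the high-degree tail is the informative part.

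\paragraph{Techniques.}
Our Hermite tail bound is a conditional form of a theorem of Kindler and O'Donnell~\cite{KO12}, and it uses their rotation argument. Sampling violated constraints goes back to Clarkson~\cite{Cla95}, and the symmetry argument for leverage scores is from~\cite{CLM15}. We account for the cost of amplitude amplification by dyadic bands, as in~\cite{BGY26}. Binary search followed by a Fourier transform was used for convex bodies in~\cite{CCLW20,AGGW20}, building on~\cite{Jor05}. Our version needs no convexity. The lower bounds combine an entropy argument in the style of~\cite{AW18} with progress measures from the adversary and compressed oracle methods~\cite{Amb02,Zha19}.

\subsection{Organization}
Section~\ref{sec:prelim} contains definitions and standard facts. Section~\ref{sec:span} solves span learning. Section~\ref{sec:examples} treats quantum examples and reversible samplers, and Section~\ref{sec:queries} treats membership queries. Section~\ref{sec:learning} deduces learning algorithms.

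\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\gamma$ for the standard Gaussian measure and its density, $|x|$ for the Euclidean norm, and $P_W$ for the orthogonal projection onto $W$. Logarithms written $\log$ have base two. Functions are Borel measurable. The following is a consequence of the usual bound on the norm of a Gaussian matrix~\cite[Theorem~II.13]{DS01}.

\begin{fact}\label{fact:gauss}
Let $g_1,\dots,g_j$ be independent standard Gaussian vectors in a subspace of $\R^n$. If $\theta\ge16\max\{n,j\}$, then $\Pr[\|\sum_ig_ig_i^T\|>\theta]\le e^{-\theta/8}$.
\end{fact}

\subsection{Linear juntas and sensitivity}

For $f:\R^n\to\{\pm1\}$ and a subspace $W$, let $\dist(f,W)$ be the least Gaussian measure of the set where $f$ differs from a Boolean function of $P_Wx$. With $f_W=\E[f\mid P_Wx]$, it equals $(1-\E|f_W|)/2$. For independent $x,x'\sim\gamma$, define
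\[
x_\alpha=P_Wx+P_{W^\perp}(x\cos\alpha+x'\sin\alpha),\qquad
\sigma_W(\alpha)=2\Pr[f(x)\ne f(x_\alpha)].
\]
Let $N_W$ be a random integer such that $\Pr[N_W=j]$ is the squared norm of the part of $f$ that has Hermite degree $j$ in the variables of $W^\perp$.

\begin{fact}\label{fact:sens}
For $0\le\alpha\le\pi/2$ and every integer $j\ge1$,
\begin{enumerate}[label=(\roman*),nosep]
\item $\sigma_W(\alpha)=1-\E[(\cos\alpha)^{N_W}]$,
\item $\sigma_W(\alpha)\le j\,\sigma_W(\alpha/j)$,
\item $2\dist(f,W)\le\sigma_W(\pi/2)=\|f-f_W\|_2^2\le4\dist(f,W)$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (i) is the Hermite formula for noise stability~\cite[Chapter~11]{OD14}. Each pair $(x_{i\alpha/j},x_{(i+1)\alpha/j})$ has the law of $(x,x_{\alpha/j})$, so a union bound gives (ii), as in~\cite{KO12}. For (iii), use $\sigma_W(\pi/2)=1-\E f_W^2$ and $1-u\le1-u^2\le2(1-u)$ on $[0,1]$.
\end{proof}

Call $f$ \emph{$s$-regular} if $\Pr[f(x)\ne f(x+\eta z)]\le s\eta$ for all $\eta>0$, where $x,z\sim\gamma$ are independent. A function of $j$ halfspaces is $(j/\pi)$-regular. A function of Gaussian surface area $\Gamma$ is $O(\Gamma+\sqrt n)$-regular. Indeed, for $\eta\le1/2$, Ledoux's inequality~\cite[Lemma~15]{DMN19} bounds the probability of disagreement on $(x,\sqrt{1-\eta^2}\,x+\eta z)$ by $O(\eta\Gamma)$. This pair is within total variation distance $O(\eta\sqrt n)$ of $(x,x+\eta z)$.

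\subsection{Fourier analysis}

The \emph{Fourier measurement} of a unit vector $\varphi\in L^2(\R^n)$ returns $\xi$ with density $|\widehat\varphi(\xi)|^2$, where $\widehat\varphi(\xi)=(4\pi)^{-n/2}\int\varphi(x)e^{-i\ip\xi x/2}dx$. Then
\begin{equation}\label{eq:char}
\E\,e^{i\ip\xi z/2}=\int\overline{\varphi(x)}\,\varphi(x+z)\,dx.
\end{equation}
For $\varphi=\sqrt\gamma$, the outcome is standard Gaussian. The transform commutes with rotations and respects tensor products, which gives the next fact.

\begin{fact}\label{fact:noise}
Suppose that $\varphi(x)=h(P_{W^*}x)\sqrt{\gamma(x)}$. Then the Fourier measurement returns $\xi=w+g$, where $w\in W^*$ and $g$ is an independent standard Gaussian vector in $(W^*)^\perp$.
\end{fact}

The \emph{degree measurement} of $h\sqrt\gamma$ returns $j$ with probability equal to the squared norm of the degree-$j$ Hermite part of $h$. We relate it to the Fourier measurement through the Husimi distribution, which is the outcome distribution of heterodyne detection (see~\cite{Ser17}). It is used only in the analysis.

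\begin{fact}\label{fact:husimi}
Fix a state on $L^2(\R^d)$. Let $X$, $\Xi$, and $N$ be the outcomes of its position, Fourier, and degree measurements. There is a pair of jointly distributed vectors $(\widetilde X,\widetilde\Xi)$ with the following laws. The vectors $\widetilde X$ and $\widetilde\Xi$ are distributed as $X$ and $\Xi$, respectively, plus independent standard Gaussian noise. The variable $(|\widetilde X|^2+|\widetilde\Xi|^2)/4$ has the mixture law $\operatorname{Gamma}(N+d,1)$.
\end{fact}

The last assertion holds because the average of the coherent-state projectors over a sphere is a Poisson mixture of the normalized degree projectors.

\subsection{Access models}

Operations that do not depend on $f$ are free. Write $\psi_f=\int\sqrt{\gamma(x)}\,\ket{x,f(x)}\,dx$.
\begin{itemize}[nosep]
\item With \emph{quantum examples}, the algorithm receives copies of $\psi_f$.
\item With a \emph{reversible sampler}, it may call $U$ and $U^\dagger$, where $U$ is a unitary that maps a known state $\ket0$ to $\psi_f$. It must succeed for every such $U$.
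\item With \emph{membership queries}, it may apply $\ket{x,b}\mapsto\ket{x,bf(x)}$, where $b\in\{\pm1\}$.
\end{itemize}

\subsection{Quantum algorithmic tools}

\begin{lemma}[Conditional sampling {\cite[Theorem~3]{BHMT02}}]\label{lem:cond}
Let $U$ be a unitary, let $\Pi$ be a known projector, and put $v=\|\Pi U\ket0\|^2$. There is a procedure that, when it halts, outputs the state $\Pi U\ket0/\sqrt v$. If $v>0$, it makes $O(v^{-1/2})$ calls to $U$ and $U^\dagger$ in expectation. It halts within $T$ calls with probability at most $T^2v$.
\end{lemma}

For the last assertion, recall that the procedure runs trials on a schedule that does not depend on $U$. A trial with $2j+1$ calls succeeds with probability at most $(2j+1)^2v$.

\section{Span Learning}\label{sec:span}

\begin{problem}[Span Learning]\label{prob:span}
An unknown distribution $\mu$ on $\R^n$ comes with an unknown subspace $W^*$ of dimension at most $k<n$. For $\xi\sim\mu$, write $w=P_{W^*}\xi$ and $g=\xi-w$. We are promised that $g$ is standard Gaussian in $(W^*)^\perp$. Given $\theta$ and $p$, output a $k$-dimensional subspace $W$ with
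\[
\Pr_{\xi\sim\mu}\big[|P_{W^\perp}\xi|^2>18\theta\big]\le p.
\]
\end{problem}

Here a reversible sampler is a unitary $U$ such that a known measurement of $U\ket0$ has law $\mu$.

\begin{theorem}[Upper bound for Span Learning]\label{thm:span}
There is an absolute constant $C_0$ with the following property. If $0<p\le1/2$ and $\theta\ge C_0(n+k\log^2(k/p))$, then Problem~\ref{prob:span} can be solved with probability at least $17/20$ using $O(k/p)$ independent samples, or using $O(k/\sqrt p)$ calls to a reversible sampler and its inverse.
\end{theorem}

\subsection{Ellipsoids of retained samples}

For a list of retained vectors $\xi_i=w_i+g_i$, define
\[
A=\theta I+\sum_i\xi_i\xi_i^T,\qquad B=\theta I+\sum_iw_iw_i^T,\qquad G=\sum_ig_ig_i^T.
\]
The algorithm knows only $A$. Let $\Top(A)$ be the span of $k$ eigenvectors of $A$ with the largest eigenvalues. A vector $\xi$ \emph{violates} $A$ if $\xi^TA^{-1}\xi>6$. Retaining more vectors can only shrink the set of violators.

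\begin{lemma}\label{lem:ellipsoid}
Suppose that $\|G\|\le\theta$, and let $W=\Top(A)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $|P_{W^\perp}\xi|^2>18\theta$, then $\xi$ violates $A$.
\item If $\xi=w+g$ violates $A$ and $|g|^2\le\theta$, then $w^TB^{-1}w>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(u\pm v)(u\pm v)^T\preceq2uu^T+2vv^T$, we have $A\preceq3B$ and $B\preceq3A$. The $(k+1)$st eigenvalue of $B$ is $\theta$, so that of $A$ is at most $3\theta$. Hence $|P_{W^\perp}\xi|^2\le3\theta\,\xi^TA^{-1}\xi$, which gives (i). The matrix $B$ preserves $W^*$ and equals $\theta I$ on its complement. Thus $\xi^TA^{-1}\xi\le3(w^TB^{-1}w+|g|^2/\theta)$, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:loo}
Fix $B\succ0$ and let $w_1,\dots,w_{b+1}$ be independent and identically distributed in $W^*$. For $B'=B+\sum_{i\le b}w_iw_i^T$,
\[
\Pr\big[w_{b+1}^T(B')^{-1}w_{b+1}>1\big]\le\frac{2k}{b+1}.
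\]
\end{lemma}

\begin{proof}
Put $B''=B'+w_{b+1}w_{b+1}^T$ and $\lambda_i=w_i^T(B'')^{-1}w_i$. The matrix $(B'')^{-1/2}(B''-B)(B'')^{-1/2}$ has rank at most $k$ and eigenvalues in $[0,1]$. Its trace is $\sum_i\lambda_i$, so symmetry gives $\E\lambda_{b+1}\le k/(b+1)$. By the Sherman--Morrison formula, the event in the statement is $\lambda_{b+1}>1/2$. Apply Markov's inequality.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
\step{Algorithm.}
Let $a=1$ for independent samples and $a=1/2$ for a reversible sampler. Put $J=\lceil\log(1/p)\rceil$ and $T=\lceil Ckp^{-a}\rceil$, where $C$ is a large absolute constant. Start from $A=\theta I$ and run at most $40J$ phases. A phase draws $16k$ independent samples from $\mu$ conditioned on violating the current $A$, and then retains all of them. The draws use rejection sampling or Lemma~\ref{lem:cond}. Stop before the total cost would exceed $T$, discard any unfinished phase, and output $\Top(A)$.

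Write $v(A)$ for the $\mu$-probability of violating $A$. One draw has expected cost $O(v(A)^{-a})$.

\step{Noise.}
At most $M=640kJ$ samples are drawn. Given the past, a draw finishes within the budget with probability at most $T^2v(A)$. It therefore returns a sample in a set $E$ with probability at most $T^2\mu(E)$. Apply this bound to the first $j$ draws and use Fact~\ref{fact:gauss}. The probability that all $j$ draws finish and $\|\sum_{i\le j}g_ig_i^T\|>\theta$ is at most $T^{2j}e^{-\theta/8}$. Since $M\log T=O(k\log^2(k/p))$, a large $C_0$ ensures that
\begin{equation}\label{eq:noise}
\Pr[\|G\|>\theta\text{ at any time}]\le MT^{2M}e^{-\theta/8}\le\tfrac1{20}.
\end{equation}
It also ensures that $\Pr_\mu[|g|^2>\theta]\le e^{-\theta/8}\le p/4$.

\step{One phase.}
Now remove both caps, and stop the process at the end of the first phase after which $v(A)\le p$ or $\|G\|>\theta$. If this condition holds initially, stop at once. Consider a phase that starts at $A$ and ends at $A',B',G'$. Let $u$ be the probability that a fresh sample, conditioned on violating $A$, satisfies $w^T(B')^{-1}w>1$. Given the past, Lemma~\ref{lem:loo} gives $\E u\le1/8$. Hence $u\le1/4$ with probability at least $1/2$. In that event, either $\|G'\|>\theta$, or Lemma~\ref{lem:ellipsoid}(ii) gives
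\[
v(A')\le u\,v(A)+p/4\le v(A)/2.
\]

\step{Total cost.}
The quantity $v(A)$ never increases. For each $0\le j<J$, the expected number of phases that start with $2^{-j-1}<v(A)\le2^{-j}$ is therefore at most two. So the process has at most $2J$ phases in expectation, and its expected cost is $O(k\sum_{j<J}2^{ja})=O(kp^{-a})$. By Markov's inequality, for large $C$ it stops within $40J$ phases and cost $T$ with probability at least $9/10$.

The capped algorithm agrees with this process until a cap is reached. Together with~\eqref{eq:noise}, this shows that its final matrix satisfies $v(A)\le p$ and $\|G\|\le\theta$ with probability at least $17/20$. Lemma~\ref{lem:ellipsoid}(i) finishes the proof.
\end{proof}

\section{Recovery from Quantum Examples and Reversible Samplers}\label{sec:examples}

\begin{problem}[Linear Junta Recovery]\label{prob:recovery}
Fix $1\le k<n$ and $0<\eps\le1/2$. Given access to a linear $k$-junta $f:\R^n\to\{\pm1\}$, output with probability at least $2/3$ a $k$-dimensional subspace $W$ with $\dist(f,W)\le\eps$.
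\end{problem}

\subsection{Upper bounds}

\begin{theorem}[Upper bounds for Linear Junta Recovery]\label{thm:upper}
Put $\bar n=n+k\log^2(2n/\eps)$. Problem~\ref{prob:recovery} can be solved with probability at least $17/20$ using $O(k\sqrt{\bar n}/\eps)$ quantum examples, or using $O(k\bar n^{1/4}/\sqrt\eps)$ calls to a reversible sampler and its inverse.
\end{theorem}

Let $\mu_f$ be the law of the Fourier measurement of the input register of $\psi_f$. Tracing out the label leaves the equal mixture of $\sqrt\gamma$ and $f\sqrt\gamma$. By Fact~\ref{fact:noise}, $\mu_f$ satisfies the promise of Problem~\ref{prob:span}.

\subsubsection{Heavy tails of Boolean functions}

\begin{lemma}[Hermite tail]\label{lem:hermite-tail}
For every Boolean $f$, every subspace $W$, and every integer $m\ge1$,
\[
\Pr[N_W\ge m]\ge\frac{\dist(f,W)}{9\sqrt m}.
\]
\end{lemma}

\begin{proof}
Put $j=\lceil\pi\sqrt m/2\rceil\le3\sqrt m$ and $\beta=\pi/(2j)$, so that $m\beta^2\le1$. For an integer $0\le N<m$,
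\[
1-\cos^N(\beta/2)\le N\beta^2/8,\qquad
1-\cos^N\beta\ge1-e^{-N\beta^2/2}\ge3N\beta^2/8.
\]
Split the expectation in Fact~\ref{fact:sens}(i) at $N_W=m$. This gives $\sigma_W(\beta/2)\le\sigma_W(\beta)/3+\Pr[N_W\ge m]$. By Fact~\ref{fact:sens}(ii), $\sigma_W(\beta)\le2\sigma_W(\beta/2)$, and hence $\sigma_W(\beta)\le6\Pr[N_W\ge m]$. Finally,
\[
2\dist(f,W)\le\sigma_W(\pi/2)\le j\,\sigma_W(\beta)\le18\sqrt m\,\Pr[N_W\ge m].\qedhere
\]
\end{proof}

\begin{lemma}[Fourier tail]\label{lem:fourier-tail}
For every Boolean $f$, every proper subspace $W$, and every $R\ge4\sqrt n$,
\[
\dist(f,W)\le72R\Big(\Pr_{\xi\sim\mu_f}\big[|P_{W^\perp}\xi|>R\big]+2e^{-R^2/8}\Big).
\]
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:husimi} to the reduced state of $\psi_f$ on the variables of $W^\perp$, and put $d=\dim W^\perp\ge1$. Here $X$ is standard Gaussian and $\Xi$ has the law of $P_{W^\perp}\xi$. The degree $N$ is an equal mixture of $0$ and $N_W$.

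Let $m=\lceil2R^2\rceil\le4R^2$. When $N\ge m$, a $\operatorname{Gamma}(N+d,1)$ variable is at least $m$ with probability at least $\Pr[\operatorname{Poi}(m)\le m]\ge1/2$. By Lemma~\ref{lem:hermite-tail},
\[
\Pr\big[|\widetilde X|^2+|\widetilde\Xi|^2\ge4m\big]\ge\frac{\dist(f,W)}{36\sqrt m}\ge\frac{\dist(f,W)}{72R}.
\]
Since $4m>6R^2$, this event implies $|\widetilde X|>\sqrt2R$ or $|\widetilde\Xi|>2R$. By Fact~\ref{fact:gauss}, the first has probability at most $e^{-R^2/8}$, and the second has probability at most $\Pr[|\Xi|>R]+e^{-R^2/8}$.
\end{proof}

\subsubsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\theta=C_1\bar n$ and $p=\eps/(460\sqrt\theta)$. Then $\log(k/p)=O(\log(2n/\eps)+\log C_1)$, so a large absolute constant $C_1$ meets the hypothesis of Theorem~\ref{thm:span}. Run that algorithm on $\mu_f$. When it succeeds, apply Lemma~\ref{lem:fourier-tail} with $R=\sqrt{18\theta}$. Since $e^{-R^2/8}\le p/4$, we obtain $\dist(f,W)\le108Rp\le\eps$. The cost is $O(k/p)$ examples or $O(k/\sqrt p)$ calls.
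\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Lower bounds for Linear Junta Recovery]\label{thm:lower}
Let $k\ge1$, $n\ge40k$, and $0<\eps\le1/13$. Solving Problem~\ref{prob:recovery} requires $\Omega(k\sqrt n/\eps)$ quantum examples, and requires $\Omega(kn^{1/4}/\sqrt\eps)$ calls to a reversible sampler and its inverse. For $k=1$, both bounds hold for homogeneous halfspaces.
\end{theorem}

\subsubsection{Construction of the hard ensemble}

Put $d=n-1$, $m=\max\{k-1,1\}$, and $D=dm$. Write inputs as $(x_0,x')\in\R\times\R^d$. Draw $\omega=(\omega_1,\dots,\omega_m)$ uniformly from $(\{\pm1\}^d)^m$.

For $k=1$, let $f_\omega(x)=\sgn(x_0+7\eps\ip{\omega_1}{x'}/\sqrt d)$. For $k\ge2$, take disjoint intervals $I_1,\dots,I_m$, each of Gaussian measure $\rho/m$, where $13\eps\le\rho\le1$. Following the addressing functions of~\cite{AS07}, let
\[
f_\omega(x)=\begin{cases}\sgn\ip{\omega_a}{x'},&x_0\in I_a,\\1,&x_0\notin\bigcup_aI_a.\end{cases}
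\]
Each $f_\omega$ is a linear $k$-junta and a function of at most $3m$ halfspaces. In this section we take $\rho=13\eps$. Section~\ref{sec:queries} uses a slightly larger value.

Let $\omega^i$ denote $\omega$ with its $i$th sign flipped. Two homogeneous halfspaces disagree with probability equal to their angle divided by $\pi$. Hence, for $\rho=13\eps$,
\begin{equation}\label{eq:flip}
\Pr_x[f_\omega(x)\ne f_{\omega^i}(x)]\le\Delta:=\frac{13\eps}{m\sqrt d}.
\end{equation}

\begin{lemma}\label{lem:correlate}
Let $W'$ be the projection of $W$ to the last $d$ coordinates. If $\dist(f_\omega,W)\le\eps$, then $\sum_a|P_{W'}\omega_a|^2\ge D/2$.
\end{lemma}

\begin{proof}
Put $Y=\R\oplus W'\supseteq W$ and $r_a=1-|P_{W'}\omega_a|^2/d$. Then $\dist(f_\omega,Y)\le\eps$.

For $k=1$, this distance equals $1/\pi$ times the angle between the normal vector and $Y$. The sine of that angle is at least $7\eps\sqrt{r_1/2}$. So $r_1\le2\pi^2/49<1/2$.

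For $k\ge2$, the degree-one Hermite part of $\sgn\ip{\omega_a}{x'}$ is $\sqrt{2/(\pi d)}\,\ip{\omega_a}{x'}$. Keeping only this part and using Fact~\ref{fact:sens}(iii), we get
\[
4\eps\ge\|f_\omega-(f_\omega)_Y\|_2^2\ge\frac\rho m\cdot\frac2\pi\sum_ar_a.
\]
So the average of the $r_a$ is at most $2\pi/13<1/2$.
\end{proof}

\subsubsection{Recovery forces large influence}

Purify the algorithm, so that its output comes from measuring a unit vector $\Psi_\omega$. Regard $\Psi$ as a vector-valued function on $\{\pm1\}^D$, with the uniform inner product. Let $X_i$ flip the $i$th sign, and put $\cD=\sum_i(I-X_i)/2$. In terms of the Walsh expansion of $\Psi$, its \emph{total influence} is
\[
\Inf[\Psi]=\ip\Psi{\cD\Psi}=\frac14\sum_{i=1}^D\E_\omega\|\Psi_\omega-\Psi_{\omega^i}\|^2=\sum_{S\subseteq[D]}|S|\,\|\widehat\Psi(S)\|^2.
\]

\begin{lemma}\label{lem:influence}
Let $n\ge40k$. Suppose that a measurement of $\Psi_\omega$ outputs a subspace $W'$ of dimension at most $k$ such that $\sum_a|P_{W'}\omega_a|^2\ge D/2$ with probability at least $2/3$. Then $\Inf[\Psi]\ge D/400$.
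\end{lemma}

\begin{proof}
Fix a projection $P$ of rank at most $k$, and let $z$ be standard Gaussian. Then
\[
\E_{\omega_a}e^{|P\omega_a|^2/4}=\E_z\E_{\omega_a}e^{\ip{Pz}{\omega_a}/\sqrt2}\le\E_ze^{|Pz|^2/4}\le2^{k/2}.
\]
So a subspace independent of $\omega$ satisfies the stated inequality with probability at most $2^{km/2}e^{-D/8}\le e^{-D/16}$. By data processing for relative entropy, the mutual information in nats satisfies
\begin{equation}\label{eq:info}
I(\omega;W')\ge\tfrac23\cdot\tfrac D{16}-\ln2\ge\tfrac D{48},
\end{equation}
where we used $D\ge39$.

By Holevo's bound, $I(\omega;W')$ is at most the entropy of
\[
\E_\omega\Psi_\omega\Psi_\omega^\dagger=\sum_S\widehat\Psi(S)\widehat\Psi(S)^\dagger.
\]
This is at most the Shannon entropy of a random set $S$ drawn with probability $\|\widehat\Psi(S)\|^2$. By subadditivity and concavity, that entropy is at most $D\,H_2(\Inf[\Psi]/D)$, where $H_2$ is the binary entropy in nats. Since $H_2(u)<1/48$ for $u\le1/400$, the lemma follows.
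\end{proof}

Inequality~\eqref{eq:info} also gives the classical bounds in the table. A classical query reveals at most $\ln2$ nats about $\omega$. For $k\ge2$, a classical example reveals at most $\rho\ln2$ nats.

\subsubsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:correlate} and~\ref{lem:influence}, the final state of a correct algorithm has total influence at least $D/400$. Write $\psi_\omega=\psi_{f_\omega}$. By~\eqref{eq:flip}, the real number $\ip{\psi_\omega}{\psi_{\omega^i}}$ is at least $1-\Delta$.

\step{Quantum examples.}
With $t$ examples, take $\Psi_\omega=\psi_\omega^{\otimes t}$. Then $\|\Psi_\omega-\Psi_{\omega^i}\|^2\le2t\Delta$, so $\Inf[\Psi]\le Dt\Delta/2$. Hence $t\ge1/(200\Delta)=\Omega(k\sqrt n/\eps)$.

\step{Reversible sampler.}
Take $\ket0$ orthogonal to all example states, and put $\phi_\omega=(\ket0-\psi_\omega)/\sqrt2$. The reflection $U_\omega=I-2\phi_\omega\phi_\omega^\dagger$ maps $\ket0$ to $\psi_\omega$ and is its own inverse.

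The initial state has influence zero, and operations independent of $\omega$ preserve influence. A call applies $\mathcal U=\bigoplus_\omega U_\omega$, so it changes the influence by at most $\|[\cD,\mathcal U]\|$. Write $\mathcal U=I-2VV^\dagger$, where $V$ is the isometry that maps a scalar function $c$ to the function $\omega\mapsto c(\omega)\phi_\omega$. Put $F=\cD V-V\cD$. Then $[\cD,VV^\dagger]=FV^\dagger-VF^\dagger$, so $\|[\cD,\mathcal U]\|\le4\|F\|$. Directly from the definitions,
\[
(Fc)(\omega)=\frac12\sum_{i=1}^Dc(\omega^i)\,(\phi_\omega-\phi_{\omega^i}).
\]
Each difference on the right has squared norm at most $\Delta$. Differences for signs in distinct blocks $\omega_a$ are orthogonal, because they are supported on disjoint intervals of $x_0$. Cauchy--Schwarz within each block of $d$ signs gives
\[
\|Fc\|^2\le\frac{d\Delta}4\,\E_\omega\sum_{i=1}^D|c(\omega^i)|^2=\frac{dD\Delta}4\,\|c\|^2.
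\]
After $q$ calls, the influence is thus at most $2q\sqrt{dD\Delta}$. Hence $q\ge\sqrt{m/\Delta}/800=\Omega(kn^{1/4}/\sqrt\eps)$.
\end{proof}

\section{Recovery from Membership Queries}\label{sec:queries}

\subsection{Upper bound}

\begin{theorem}[Query upper bound]\label{thm:query-upper}
Let $s\ge1$ be given, and put $\ell=\log(2ns/\eps)$. For $s$-regular linear $k$-juntas, Problem~\ref{prob:recovery} can be solved with probability at least $17/20$ using $O(k\ell(\eps^{-1/2}+\ell))$ queries.
\end{theorem}

\subsubsection{Sampling at the boundary}

Fix a subspace $W$ and a power of two $K$. For $y,y',u\in\R^n$ and $0\le i\le K$, define
\[
y_i=P_Wy+P_{W^\perp}\Big(y\cos\frac{i\pi}{2K}+y'\sin\frac{i\pi}{2K}\Big),\qquad x_i=\frac{u+y_i}{\sqrt2}.
\]
When $y,y',u$ are independent standard Gaussians, so is each $x_i$ individually. The procedure $\textsc{Boundary}(W,K)$ works as follows.
\begin{enumerate}[label=(\alph*),nosep]
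\item Prepare $y,y',u$, each in the state $\sqrt\gamma$, and query $f(x_0)$ and $f(x_K)$.
\item Measure $y$, $y'$, and both answers. Call the run a \emph{hit} if the answers differ.
\item On a hit, use binary search to find $i$ with $f(x_i)\ne f(x_{i+1})$. Measure each of the $\log K$ answers, but do not measure $u$.
\item Return the outcome $\xi$ of the Fourier measurement of $u$.
\end{enumerate}

\begin{lemma}\label{lem:boundary}
Let $f$ be an $s$-regular function of $P_{W^*}x$.
\begin{enumerate}[label=(\roman*),nosep]
\item Given all outcomes before step (d), we have $\xi=w+g$ as in Fact~\ref{fact:noise}.
\item If $\dist(f,W)>\eps$, then a hit has probability more than $\eps/2$. Given a hit, $|P_{W^\perp}\xi|\ge K\sqrt{\eps/n}/12$ with probability at least $3/10$.
\item For every $\Lambda\ge1$, we have $\Pr[|\xi|>\Lambda]\le36(n+Ks)/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
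For fixed $y,y'$, let $\tau(u)$ be the transcript of answers. Before step (d), the state is proportional to $\mathbf 1_E\sqrt\gamma$, where $E$ is a level set of $\tau$. The transcript depends only on $P_{W^*}u$, which proves (i).

The points $x_0$ and $x_K$ agree in $W$ and have correlation $1/2$ in $W^\perp$. By Fact~\ref{fact:sens}, a hit has probability
\[
\tfrac12\big(1-\E\,2^{-N_W}\big)\ge\tfrac14\sigma_W(\pi/2)\ge\tfrac12\dist(f,W).
\]
After a hit, put $\zeta=y_{i+1}-y_i\in W^\perp$. There is a sign $b$ such that every $u\in E$ has $f((u+y_i)/\sqrt2)=b$ and $f((u+\zeta+y_i)/\sqrt2)=-b$. So $E$ and $E+\zeta$ are disjoint, and~\eqref{eq:char} gives $\E\cos(\ip\xi\zeta/2)=0$. It follows that
\[
\Pr[|\ip\xi\zeta|\le2]\le\frac1{1+\cos1}<\frac23.
\]
By Markov's inequality, $|y|^2+|y'|^2\le200n/\eps$ holds with probability at least $49/50$ given a hit. In that event, $|\zeta|\le\frac\pi{2K}\sqrt{200n/\eps}\le24\sqrt{n/\eps}/K$. Since $|P_{W^\perp}\xi|\ge|\ip\xi\zeta|/|\zeta|$, part (ii) follows.

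For (iii), put $\Phi(u)=\sqrt{\gamma(u)}\,\ket{\tau(u)}$. For fixed $y,y'$ and a fixed shift $v$, equation~\eqref{eq:char} and the triangle inequality give
\[
1-\E\cos(\ip\xi v/2)=\tfrac12\|\Phi-\Phi(\cdot+v)\|^2\le2\Pr_u[\tau(u)\ne\tau(u+v)]+|v|^2/4.
\]
Here we used $\|\sqrt\gamma-\sqrt{\gamma(\cdot+v)}\|^2=2(1-e^{-|v|^2/8})$. Now take $v=z/\Lambda$ with $z\sim\gamma$, and average over $y,y',z$. The transcript is determined by the $K+1$ values $f(x_i)$. Regularity and a union bound give
\[
1-\E\,e^{-|\xi|^2/(8\Lambda^2)}\le\frac{2(K+1)s}\Lambda+\frac n{4\Lambda^2}\le\frac{4(n+Ks)}\Lambda.
\]
The left side is at least $\Pr[|\xi|>\Lambda]/9$.
\end{proof}

\subsubsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:query-upper}]
\step{Algorithm.}
Put $M=\lceil C_2k\ell\rceil$ and $\theta=16(n+M)$, where $C_2$ is a large absolute constant. Let $K$ be the least power of two that is at least $60\sqrt{\theta n/\eps}$. Start from $A=\theta I$ and run $M$ rounds.

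A round sets $W=\Top(A)$ and runs $\textsc{Boundary}(W,K)$, using Lemma~\ref{lem:cond} to condition the state from step (a) on a hit. This search is cut off after $Q=O(\eps^{-1/2})$ calls. We choose $Q$ so that the search finishes with probability at least $1/2$ whenever a hit has probability at least $\eps/2$. If it finishes, we complete steps (b)--(d) and retain $\xi$.

The output is the subspace $W$ used in a uniformly random round.

\step{Noise and lengths.}
Put $\Lambda=1000MQ^2(n+Ks)$, and call the list of retained samples \emph{tame} if $\|G\|\le\theta$ and every sample has length at most $\Lambda$. By Lemma~\ref{lem:boundary}(i), the noise vectors are independent standard Gaussians. By Lemma~\ref{lem:cond} and Lemma~\ref{lem:boundary}(iii), a round retains a sample longer than $\Lambda$ with probability at most $36Q^2(n+Ks)/\Lambda$. So the list is always tame, except with probability $e^{-\theta/8}+0.036\le1/20$.

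\step{Progress.}
Call a round \emph{bad} if $\dist(f,W)>\eps$. Call it \emph{productive} if it retains a sample with $|P_{W^\perp}\xi|^2>18\theta$. By Lemma~\ref{lem:boundary}(ii) and the choice of $K$, a bad round is productive with probability at least $1/8$, given the past.

Suppose that the list is tame after a productive round. By Lemma~\ref{lem:ellipsoid}, the new sample satisfies $w^TB^{-1}w>1$, where $B$ is the matrix before the round. So the round at least doubles $\det B$. On a tame list, $\det B/\theta^n\le(1+M\Lambda^2)^k$. Hence at most $H+1$ productive rounds start with a tame list, where $H=k\log(1+M\Lambda^2)$. The expected number of bad rounds that start with a tame list is therefore at most $8(H+1)$.

Since $H=O(k(\ell+\log C_2))$, a large $C_2$ gives $M\ge80(H+1)$. The output then comes from a bad round with probability at most $1/20+1/10$.

\step{Query complexity.}
Each round makes $2Q+\log K=O(\eps^{-1/2}+\ell)$ queries.
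\end{proof}

\subsection{Lower bound}

\begin{theorem}[Query lower bound]\label{thm:query-lower}
Let $k\ge2$, $n\ge40k$, and $0<\eps\le1/13$. Solving Problem~\ref{prob:recovery} requires $\Omega(k/\sqrt\eps)$ queries, even for $k$-regular functions of at most $3k$ halfspaces.
\end{theorem}

\begin{proof}
We use the ensemble of Section~\ref{sec:examples} and also hide the intervals. Put $J=\lfloor1/(13\eps)\rfloor$. Partition $\R$ into $mJ$ intervals $I_{a,j}$ of equal Gaussian measure. Draw $j_1,\dots,j_m$ independently and uniformly from $[J]$, and set $I_a=I_{a,j_a}$. Then $\rho=1/J\ge13\eps$, and the function is $(3m/\pi)$-regular.

Regard the state of the algorithm as a function $\Psi$ of all pairs $(\omega_a,j_a)$. For fixed $\omega$, it is a unit vector that includes a register holding the indices $j_a$. Lemmas~\ref{lem:correlate} and~\ref{lem:influence} apply to this vector, so $\ip\Psi{\cD\Psi}\ge dm/400$ at the end.

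Let $E_a$ be the projector that averages over $(\omega_a,j_a)$, and put $\cD'=\sum_a(I-E_a)$. The part of $\cD$ that acts on $\omega_a$ has norm $d$ and vanishes on the range of $E_a$. Hence $\cD\preceq d\,\cD'$.

Fix a query point with $x_0\in I_{a,j}$. At this point, the oracle is $I+Z$, where $Z$ acts only on the pair $(\omega_a,j_a)$ and the answer bit. Moreover, $\|Z\|\le2$ and $Z=\Pi Z\Pi$, where $\Pi$ projects onto $j_a=j$. Since $\|\Pi E_a\|=J^{-1/2}$,
\[
\|[\cD',I+Z]\|=\|[E_a,Z]\|\le4/\sqrt J.
\]
The oracle is block diagonal in the query point, so the same bound holds for queries in superposition. Initially $\ip\Psi{\cD'\Psi}=0$. After $q$ queries, we therefore have $dm/400\le4qd/\sqrt J$. This gives $q\ge m\sqrt J/1600$.
\end{proof}

\section{Learning Linear Juntas}\label{sec:learning}

\begin{corollary}[Reduction to $k$ dimensions]\label{cor:learn}
Let $\mathcal C$ be a class of linear $k$-juntas. Suppose that, for every $k$-dimensional subspace $W$, the functions $x\mapsto f(P_Wx+y)$ with $f\in\mathcal C$ and $y\in W^\perp$ form a class of VC dimension at most $V\ge1$. In each access model, $\mathcal C$ can be learned to error $\eps$ by one run of the recovery algorithm with error $\eps/16$, followed by $O(V\log(2/\eps)/\eps)$ classical examples. For the query algorithm, the functions in $\mathcal C$ must be $s$-regular.
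\end{corollary}

\begin{proof}
Let $W$ satisfy $\dist(f,W)\le\eps/16$. For Gaussian $y\in W^\perp$, the function $x\mapsto f(P_Wx+y)$ has expected error $\sigma_W(\pi/2)/2\le\eps/8$, by Fact~\ref{fact:sens}(iii). So some member of the restricted class has error at most $\eps/8$. By the relative-deviation VC bound~\cite[Section~5.1]{BBL05}, empirical risk minimization over this class returns a function of error at most $\eps$ with probability at least $9/10$. In each model, one access supplies a classical example.
\end{proof}

For intersections of $k$ halfspaces, $V=O(k^2\log(2k))$~\cite{BEHW89}, and the functions are $k$-regular. Up to logarithmic factors, they can thus be learned from $(k\sqrt n+k^2)/\eps$ quantum examples, or from $k^2/\eps$ quantum queries.

\end{document}
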